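\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{Hiding Communities from NetMF:\\ Identical Embeddings in $n-O(\sqrt n)$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on inverting NetMF, the matrix factorization form of DeepWalk, suggest that a low-dimensional embedding forgets individual edges but remembers communities. We show that in the worst case it can forget both until its dimension is almost $n$, the number of nodes. For every fixed window $T\ge2$, we construct pairs of $d$-regular graphs whose embeddings are \emph{exactly equal} in every dimension $k\le n-O(n/d)$. One graph has nearly disconnected communities and the other is an expander. The degree can be as small as a large constant or as large as $\Theta(\sqrt n)$, where the embeddings agree up to $k=n-O(\sqrt n)$. This is optimal for regular graphs of degree $o(n)$. If two such graphs of equal degree share a NetMF factorization of rank $n-o(\sqrt n)$, then the conductances of linear-size sets agree up to a factor $O(T^2)$ and an additive $o(1)$. The graphs also share almost all edges, provided that $T$ is odd or that both random walk spectra are bounded away from $-1$.
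\end{abstract}

\section{Introduction}

A node embedding replaces a graph by one vector per node, and any later computation can use only what those vectors retain. DeepWalk \citep{deepwalk} learns the vectors from co-occurrences in random walks. NetMF \citep{netmf} computes them from the leading eigenpairs of the corresponding positive pointwise mutual information (PPMI) matrix.

\citet{backwards} proposed to measure what NetMF retains by inverting it. They prove that the full, unclipped PMI matrix and the volume determine a connected, non-bipartite graph with nonsingular adjacency matrix, in the limit of an infinite window. For truncated embeddings their evidence is experimental. Edges and triangle counts are often lost, while the conductances of communities are reproduced well from about $128$ dimensions on. They ask whether these findings can be made rigorous.

\spara{Problem definition.} We study how far such a guarantee could go:
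\begin{quotation}
\noindent How many dimensions can NetMF discard before it stops determining the edges of a graph? Can it discard more if only the communities are needed?
\end{quotation}
This is the worst-case form of the Graph Recovery problem of \citet{backwards}.

\begin{problem}[Worst-Case Graph Recovery]\label{prob}
For a fixed window $T$, how large can $k$ be if two graphs on $n$ nodes have the same $k$-dimensional NetMF embedding but very different edges, or very different conductances?
\end{problem}

\spara{Our contributions.} For regular graphs of degree $o(n)$ and fixed $T\ge2$, the answer for linear-size communities is $n-\Theta(\sqrt n)$. The answer for edges is the same, once nearly bipartite graphs are excluded for even $T$.
\begin{itemize}
\item We construct a graph with equal-size communities of arbitrarily small conductance, and an expander of the same degree $d$, whose embeddings coincide for all $k\le n-O(n/d)$ (Theorem~\ref{thm:main}). A large constant degree gives $k=0.99n$, and $d=\Theta(\sqrt n)$ gives $k=n-O(\sqrt n)$. Because the equality is exact, it limits every inversion algorithm, at any numerical precision.
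\item The two graphs can be made to share an arbitrarily small fraction of their edges, yet they have the same number of triangles. Here the triangle count survives and the communities do not, the reverse of what is seen in experiments.
\item We prove a matching guarantee under the restrictions above: discarding $o(\sqrt n)$ dimensions preserves linear-size communities and almost all edges (Theorem~\ref{thm:upper}). This guarantee is information-theoretic.
\end{itemize}
The constants in the construction are very large. Our results limit what can be proved for all graphs, and do not conflict with observations on real networks.

\section{Related work}

\spara{Graph recovery from embeddings.} The closest work is \citet{backwards}. \citet{ppr} extend its approach to personalized PageRank embeddings, again with a guarantee at full rank. \citet{leak} study reconstruction from truncated Laplacian embeddings of local patches, and prove edge recovery under a separation condition. Bounded-degree graphs do have exactly invertible embeddings of bounded dimension \citep{exact}, so the loss we exhibit comes from NetMF's choice of directions. On block models, DeepWalk-type methods provably recover communities in suitable regimes \citep{zhangtang,barot,harker}.

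\spara{Limitations of embeddings.} \citet{seshadhri} show that low-dimensional dot product models cannot generate sparse, triangle-rich graphs. \citet{stolman} show that low-rank Gram matrices cannot express many small communities, and that softmax factorizations express them only unstably. These results concern particular decoders at low dimension. \citet{davison} and \citet{chuang} find distinct random graph models with the same limiting embedding, including block models whose communities are erased in every dimension. There the embedding minimizes a subsampled loss, and information is lost because a Gram matrix must be positive semidefinite. We give the decoder the signed eigenvalues of the PPMI matrix, and obtain exact collisions between finite graphs. We know of no earlier determination of the threshold in Problem~\ref{prob}.

\spara{Tools.} An $r$-\emph{lift} of a graph replaces each vertex by $r$ vertices and each edge by a perfect matching. Lifting never decreases girth. That lifts look alike locally is a classical source of impossibility results \citep{angluin}, and we use the standard splitting of their spectra into old and new parts \citep{bilu}. If $\Delta-1\equiv1\pmod4$ is prime, there are $\Delta$-regular graphs of arbitrarily large girth with second largest eigenvalue $\lambda_2\le2\sqrt{\Delta-1}$ \citep{lps}. For every $r$, such a graph has an $r$-lift obeying the same bound \citep[Theorem 1.2]{hps}. We also use the switching argument of \citet{erdos} and the character sum bound of \citet{weil}.

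\spara{DeepWalk and NetMF.} All graphs are simple and undirected. For a $d$-regular graph with adjacency matrix $A$, the PPMI matrix $M$ with window $T$ is given by
\[
P=A/d,\qquad p(x)=\frac1T\sum_{j=1}^Tx^j,\qquad R=n\,p(P),\qquad M=\log\max(1,R),
\]
where $\log$ and $\max$ act entrywise. This is the definition used by \citet{backwards}. Let the diagonal matrix $W$ hold $k$ eigenvalues of $M$ of largest absolute value, and let $V$ hold corresponding orthonormal eigenvectors. The embedding is $V\sqrt{|W|}$ and the factorization is $M_{T,k}=VWV^\top$. Two graphs have \emph{the same $k$-dimensional embeddings} if they admit exactly the same pairs $(V,W)$. The conductance of a set with $0<|S|\le n/2$ is $\phi(S)=e(S,\bar S)/(d|S|)$. We write $J$ for an all-ones matrix.

\section{Proposed construction}\label{sec:construction}

Almost all edges of our graphs come from a lift $H$ of a fixed expander. The lift may be disconnected or may itself be an expander. Changing it changes $M$ only on a subspace of dimension $O(n/d)$. The difficulty is that this subspace contains the centered community indicators, which normally lie near the top of the spectrum. We move it to the bottom using three sparse sets of extra edges. \emph{Filler} edges make the eigenvalues on the subspace small. \emph{Mask} edges plant a Hadamard-like pattern in the zeros of $M$, which makes almost all other eigenvalues large. \emph{Link} edges cancel the effect of that pattern on the subspace.

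\subsection{The Graphs}

Fix $T\ge2$, an odd prime $q$ and $\varepsilon\in(0,1)$. Until the end of this section, and in Appendices~\ref{app:template}--\ref{app:spectrum}, constants depend only on these three numbers. Put $\tau=T-1$ and $\ell=T(T+2)+2$. Fix $\Delta\ge16/\varepsilon^2$ with $\Delta-1\equiv1\pmod4$ prime.

\spara{Gadget.} In $\Gamma=\mathbb Z_{2\tau}\times\mathbb Z_\tau$, let $g_0=(1,0)$, $g_1=(1,1)$ and $\iota=\tau g_0=\tau g_1$. Then $\langle g_0\rangle\cap\langle g_1\rangle=\{0,\iota\}$. The \emph{prism} has vertex set $\Gamma\times\mathbb Z_2$. For $e\in\{0,1\}$, an edge of \emph{type $e$} joins $(v,e)$ to $(v+g_e,e)$. A \emph{rung} joins $(v,0)$ to $(v,1)$. The prism is $\nu$-regular, where $\nu=2$ if $T=2$ and $\nu=3$ otherwise. For a prism vertex $y$, write $y^*=y+(\iota,1)$.

The \emph{gadget} consists of $T$ prisms, with vertices $(y,i)$ for $1\le i\le T$. \emph{Links} join $(y,i)$ to $(y,i+1)$ for $i<T$, and $(y,T)$ to $(y^*,1)$. They form cycles of length $2T$, on which $t=(y,i)$ is opposite to $t^*=(y^*,i)$.

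\spara{Template.} Let $B_0$ be a $\Delta$-regular graph on $N$ vertices with girth greater than $\ell$ and $\lambda_2\le2\sqrt{\Delta-1}$. By lifting one fixed graph, we may take $N$ to be any multiple of a constant $N_0$ that is divisible by the gadget's order. Partition $V(B_0)$ into parts of that order, and let $B_0^+$ be $B_0$ with one new \emph{center} per part, adjacent to all vertices of the part. For large $N$, we can choose the partition so that $B_0^+$ also has girth greater than $\ell$ (Lemma~\ref{lem:pack}). Identify each part with a copy of the gadget.

\spara{Lines and cells.} Let $Q$ be an even power of $q$, and let $\F$ be the field of order $Q$. For $x=(x_0,x_1)\in\F^2$ put $\bar x=x_0-x_1$. A \emph{line} is a level set of $\bar x$. A \emph{cell} is the union of the $q$ lines on which $\bar x$ lies in a given coset of $\F_q$. The parabola
\[
\mathcal P=\{(s^2,(s-1)^2):s\in\F\}
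\]
meets every line exactly once.

Fix a $(Q/q)$-lift $B$ of $B_0$ with $\lambda_2\le2\sqrt{\Delta-1}$, and name its vertices $(t,\text{cell})$ with $t\in V(B_0)$. Let $H$ be \emph{any} $q$-lift of $B$. Name its vertices $(t,\text{line})$, so that the vertices above a cell are the lines of that cell.

\spara{Edges.} For a constant $h\ge2$, the graph $G_H$ has node set $V(B_0)\times[h]^2\times\F^2$. Nodes $(t,c,x)$ and $(t',c',x')$ are adjacent in the following cases.
\begin{itemize}
\item \textbf{Main.} $(t,\text{line of }x)$ and $(t',\text{line of }x')$ are adjacent in $H$.
\item \textbf{Filler.} $(t,\text{cell of }x)$ and $(t',\text{cell of }x')$ have distance between $2$ and $T+2$ in $B$, and $c,c'$ agree in at least one coordinate.
\item \textbf{Link.} $tt'$ is a link, $c=c'$, and $x,x'$ lie in the same cell.
\item \textbf{Mask.} $c=c'$, and either $tt'$ has type $e$ and $x_e=x'_e$, or $tt'$ is a rung and $x'-x\in\mathcal P$, where $t$ denotes the rung's end in $\Gamma\times\{0\}$.
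\end{itemize}
By the girth of $B_0^+$, the four cases use disjoint sets of pairs $tt'$, all with $t\ne t'$. So $G_H$ is simple and regular, with
\[
n=Nh^2Q^2,\qquad d=\kappa Q,\qquad \kappa=\Delta h^2+q(2h-1)\sum_{j=2}^{T+2}\Delta(\Delta-1)^{j-1}+2q+\nu .
\]
Choose $h$ so large that the fraction $\eta=1-\Delta h^2/\kappa$ of non-main edges is at most $\varepsilon/2$.

\subsection{Equal Embeddings, Different Communities}

Let $M_H$ be the PPMI matrix of $G_H$. Call the $Q^2$ nodes with a given $(t,c)$ a \emph{plane}. Let $\mathcal Z$ be the space of vectors that, in every plane, are constant on each line and sum to zero on each cell. Put
\[
L=\log(Nh^2),\qquad \xi=Q+L\sqrt Q .
\]
We prove the following in Appendices~\ref{app:routes}--\ref{app:spectrum}.

\begin{proposition}\label{prop}
If $N$ and $Q$ exceed suitable constants, then:
\begin{enumerate}
\item[(a)] $\mathcal Z$ is invariant under $M_H$, and the restriction of $M_H$ to $\mathcal Z^\perp$ does not depend on $H$;
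\item[(b)] the restriction of $M_H$ to $\mathcal Z$ has operator norm $O(\xi)$;
\item[(c)] on $\mathcal Z^\perp$, at least $(1-3/Q)n$ eigenvalues have absolute value at least $LQ/4-O(\xi)$.
\end{enumerate}
\end{proposition}

Since $\xi/(LQ)=1/L+1/\sqrt Q$, the lower bound in (c) exceeds the upper bound in (b) once $N$ and $Q$ exceed suitable constants. For $k\le(1-3/Q)n$, the eigenspaces of the $k$ leading eigenvalues then lie in $\mathcal Z^\perp$. By (a), \emph{all the graphs $G_H$ have the same $k$-dimensional embeddings}. It remains to choose two lifts.

\spara{An expander.} Let $\tilde H$ be a $q$-lift of $B$ with $\lambda_2\le2\sqrt{\Delta-1}$, and let $\tilde G=G_{\tilde H}$. Its main edges have adjacency matrix $A_{\tilde H}\otimes J_{h^2Q}$, and the other edges form an $\eta d$-regular graph. Thus $\lambda_2(\tilde P)\le2/\sqrt\Delta+\eta\le\varepsilon$.

\spara{A graph with communities.} At each vertex of $B$, label its $q$ lines bijectively by $1,\dots,q$. Let $H$ match equal labels along each edge of $B$, and let $G=G_H$. The labels split the nodes into $q$ equal communities. No main edge leaves a community, so each has conductance at most $\eta$. Each community is connected, and link edges join all of them. If the bijections are independent and uniform, each edge of $\tilde H$ belongs to $H$ with probability $1/q$. For some labeling, therefore, $G$ and $\tilde G$ share at most a $1/q+\eta$ fraction of their edges.

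\spara{The least eigenvalue.} In any $G_H$, the filler edges at distance exactly $2$ have adjacency matrix
\[
(A_B^2-\Delta I)\otimes(J_h\otimes I+I\otimes J_h-I)\otimes J_{qQ}.
\]
After division by its row sum, each factor has spectrum in $[-1/3,1]$, and hence so does the product. These edges form a constant fraction $\sigma>0$ of the edges at every node. Thus $\lambda_{\min}(P)\ge-1+2\sigma/3$.

\spara{Parameters.} Let $C\ge3\kappa$ be a large constant, and let $d_0\ge C$ and $n_0\ge Cd_0^2$. Take the least admissible $Q$ with $\kappa Q\ge d_0$, and then the least admissible $N$ with $Nh^2Q^2\ge n_0$. Both exceed the required constants, and $d\le q^2d_0$ and $n\le2n_0$. Adding the triangle count from Appendix~\ref{app:routes}, we have proved our main result.

\begin{theorem}[Identical Embeddings at Nearly Full Dimension]\label{thm:main}
Fix $T\ge2$, an odd prime $q$ and $\varepsilon\in(0,1)$. There are $C,\gamma>0$ such that, for all $d_0\ge C$ and $n_0\ge Cd_0^2$, there are $d\in[d_0,q^2d_0]$, $n\in[n_0,2n_0]$ and connected $d$-regular graphs $G,\tilde G$ on the same $n$ nodes with the following properties.
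\begin{enumerate}
\item They have the same $k$-dimensional NetMF embeddings with window $T$ for every $k\le(1-C/d)n$.
\item The nodes of $G$ split into $q$ equal communities, each of conductance at most $\varepsilon$.
\item $\lambda_2(\tilde P)\le\varepsilon$. In particular, $\phi_{\tilde G}(S)\ge(1-\varepsilon)(1-|S|/n)$ whenever $0<|S|\le n/2$.
\item They share at most a $1/q+\varepsilon$ fraction of their edges.
\item They have equally many triangles, and all eigenvalues of $P$ and $\tilde P$ are at least $-1+\gamma$.
\end{enumerate}
For $n_0=Cd_0^2$, the embeddings agree up to $k=n-O(\sqrt n)$.
\end{theorem}

The random labeling also rules out unsupervised community detection on this family. One fixed pair $(V,W)$ is valid for every labeling. The agreement between the true labels and any labels computed from that pair is an average of $|V(B)|$ independent $[0,1]$ variables with mean $1/q$. As $n\to\infty$ it is $1/q+o(1)$ with high probability, even after the best of the $q!$ renamings.

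\section{Recovery results}\label{sec:upper}

We now show that the order $\sqrt n$ cannot be lowered. Suppose that two $d$-regular graphs $G,\tilde G$ on the same nodes have a common factorization $M_{T,k}$, and put $\zeta=(n-k)/\sqrt n$.

The entries of $R$ lie in $[0,n/d]$ and sum to $n^2$. Since $(\log x)^2\le x$ for $x\ge1$, we have $\norm M_F\le n$. The average singular value of $M$ is therefore at most $\sqrt n$, and the $n-k$ smallest sum to at most $\zeta n$. The same holds for $\tilde M$, so $M-\tilde M$ has nuclear norm at most $2\zeta n$. Also, $R-\tilde R$ has operator norm at most $2n$.

Write $U=\max(1,R)$ and $\tilde U=\max(1,\tilde R)$. The map $x\mapsto\max(1,x)$ is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{eq:div}
\sum_{i,j}(\log U_{ij}-\log\tilde U_{ij})(U_{ij}-\tilde U_{ij})\le\langle M-\tilde M,R-\tilde R\rangle\le4\zeta n^2 .
\end{equation}
Every term on the left is nonnegative.

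\spara{Communities.} Assume $\theta=n/(Td)\ge4$. A $j$-step walk from $S$ to $\bar S$ leaves $S$ at some step. By stationarity, the entries of $P^j$ on $S\times\bar S$ sum to at most $j\,e_G(S,\bar S)/d$. Hence at most $2T(T+1)e_G(S,\bar S)$ pairs in $S\times\bar S$ have $R_{ij}\ge\theta/4$. Any other edge of $\tilde G$ across the cut has $U_{ij}\le\theta/4$ and $\tilde U_{ij}\ge\theta$. It contributes two terms to \eqref{eq:div}, each at least $\frac34\theta\log4\ge\theta$. There are at most $2T\zeta nd$ such edges.

\spara{Edges.} The entries of $U$ and $\tilde U$ lie in $[1,n/d]$, so \eqref{eq:div} gives $\norm{U-\tilde U}_F^2\le4\zeta n^3/d$. Corresponding entries of $R-\tilde R$ and $U-\tilde U$ differ by at most $1$. Since $\norm P_F^2=n/d$,
\[
\norm{p(P)-p(\tilde P)}_F^2\le8\zeta n/d+2=(8\zeta+2d/n)\norm P_F^2 .
\]
For even $T$, including the usual $T=10$, the polynomial $p$ is not injective on $[-1,1]$. Lemma~\ref{lem:stable} shows that it can still be inverted stably on regular simple graphs whose spectra stay away from $-1$. Together with the bounds above, this gives the following.

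\begin{theorem}[Recovery Above the Threshold]\label{thm:upper}
Let $T\ge1$, and let $G,\tilde G$ be $d$-regular graphs on the same $n$ nodes with a common factorization $M_{T,k}$. Put $\zeta=(n-k)/\sqrt n$.
\begin{enumerate}
\item[(a)] If $d\le n/(4T)$, then whenever $0<|S|\le n/2$,
\[
\phi_{\tilde G}(S)\le2T(T+1)\phi_G(S)+2T\zeta\,n/|S| .
\]
\item[(b)] Suppose that $T$ is odd, or that all eigenvalues of $P$ and $\tilde P$ are at least $-1+\gamma$ with $\gamma>0$. Then
\[
\norm{A-\tilde A}_F^2/\norm A_F^2\le C'(\zeta+d/n),
\]
where $C'$ depends only on $T$ and, for even $T$, on $\gamma$.
\end{enumerate}
\end{theorem}

The pairs in Theorem~\ref{thm:main} satisfy the hypotheses of both parts for large $n$, so the two theorems meet at $n-k=\Theta(\sqrt n)$.

Neither restriction involving the window can be dropped. For even $T$, a disjoint union of copies of $K_{d,d}$ has $p(P)=J/(2d)$ on each component, whichever bipartition is used. So (b) needs its spectral condition. For $T=1$ we have $M=\log(n/d)A$, which gives $\norm{A-\tilde A}_F^2\le4(1-k/n)\norm A_F^2$. So Theorem~\ref{thm:main} needs $T\ge2$.

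\section{Conclusion}

For every fixed window $T\ge2$, NetMF can place a graph's communities entirely in its last $O(\sqrt n)$ dimensions, and for regular graphs of degree $o(n)$ this order is optimal. Even at bounded degree, keeping $99\%$ of the dimensions does not always distinguish a well-clustered graph from an expander. An explanation of why communities survive in practice must therefore use further properties of the input. We leave open the threshold for irregular graphs, the optimality of $n/d$ when $1\ll d\ll\sqrt n$, and whether the recovery in Theorem~\ref{thm:upper} can always be done efficiently.

\appendix
\section{Appendix}

\subsection{The Template and the Gadget}\label{app:template}

\begin{lemma}\label{lem:pack}
For large $N$, some partition gives $B_0^+$ girth greater than $\ell$.
\end{lemma}
\begin{proof}
Choose a partition that maximizes the girth $j$ and, subject to that, minimizes the number of $j$-cycles. Suppose $j\le\ell$. A $j$-cycle then contains an edge $ou$ with $o$ a center. Degrees are bounded, so for large $N$ there is an edge $o'u'$, with $o'$ a center, at distance greater than $\ell$ from $ou$. Replace these edges by $ou'$ and $o'u$.

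A new cycle that contains an old path from $\{o,u\}$ to $\{o',u'\}$ is longer than $\ell$. Any other new cycle uses both new edges, an old $o$--$u$ path and an old $o'$--$u'$ path. Each of these paths has length at least $j-1$. So we have destroyed a $j$-cycle and created no cycle of length at most $j$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:gadget}
A gadget walk of length at most $T$ from $t$ to $t^*$ consists of $T$ links, or of one rung and $\tau$ edges of type $0$, or of one rung and $\tau$ edges of type $1$. All three kinds occur.
\end{lemma}
\begin{proof}
The net number of forward link steps is a multiple of $T$. If it is nonzero, all steps are links. Otherwise the translations by $(\iota,1)$ made by links cancel. The walk then needs a rung, and its net numbers $i,j$ of steps of types $0,1$ satisfy $ig_0+jg_1=\iota$ and $|i|+|j|\le\tau$. The second coordinate gives $\tau\mid j$, so $(i,j)$ is $(\pm\tau,0)$ or $(0,\pm\tau)$. For existence, follow the link cycle, or take the rung first or last.
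\end{proof}

\subsection{Transition Densities}\label{app:routes}

Let $\chi$ be the quadratic character of $\F$, with $\chi(0)=0$, and let $\psi$ be a nontrivial additive character. Since $Q\equiv1\pmod4$, we have $\chi(-1)=1$. We use the following standard facts, where $a\ne0$ and sums are over $s\in\F$:
\begin{gather}
\textstyle\sum_s\chi(s)\psi(as)=\chi(a)\mathfrak g\ \text{ with }\ \mathfrak g^2=Q,\qquad \sum_s\chi(s(s+z))=Q\one[z=0]-1,\label{eq:gauss}\\
\textstyle\big|\sum_s\psi(f(s))\big|\le\sqrt Q\ \text{ if }\deg f\in\{1,2\},\qquad\big|\sum_s\chi(s(s+z))\psi(as)\big|\le2\sqrt Q .\label{eq:weil}
\end{gather}
The last is Weil's bound; for $z=0$ that sum equals $-1$.

The edges between two planes, if there are any, are of one kind and form a regular bipartite graph of degree $Q$ or $qQ$. Dividing its matrix by this degree gives a doubly stochastic matrix, which we call a \emph{step}. A \emph{route} $\omega$ is a nonempty sequence of consecutive steps. Its \emph{density} $\rho_\omega(x,x')$ is $Q^2$ times their product, so $0\le\rho_\omega\le Q$. The block of $R$ between two planes is $Nh^2r$, where
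\begin{equation}\label{eq:routes}
r=\sum_\omega w_\omega\rho_\omega .
\end{equation}
The sum is over the routes of length at most $T$ between the planes. The weight $w_\omega$ is $1/T$ times one factor $1/\kappa$ or $q/\kappa$ per step, so $w_\omega=\Theta(1)$. Only $O(1)$ such routes start at each plane.

\begin{lemma}\label{lem:density}
Write $u=x'-x$. The following holds for routes of any length.
\begin{enumerate}
\item[(a)] If a route has both a mask step and a non-mask step, or has steps of both types $0$ and $1$, then $\rho=1$.
\item[(b)] If it consists of $j$ rungs and one or more steps of type $e$, then
\[
\rho=1+Q^{-i}(Q\one[u_e=0]-1)\ \ (j=2i),\qquad \rho=1+Q^{-i}\chi(u_e)\ \ (j=2i+1).
\]
\item[(c)] If it consists of $j$ rungs only, then, with the sign set by the first rung's direction,
\begin{align*}
\rho&=1+Q^{-i}(Q^2\one[u=0]-Q\one[\bar u=0])&&(j=2i),\\
\rho&=1+Q^{-i}(Q\one[u\in\pm\mathcal P]-1)&&(j=2i+1).
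\end{align*}
\item[(d)] A route without mask steps induces a bijection of cells that does not depend on $H$. If it has a filler or link step, $\rho$ is $Q/q$ on matched cells and $0$ elsewhere. Otherwise it also induces a bijection of lines, and $\rho$ is $Q$ on matched lines and $0$ elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A non-mask step is constant on each pair of lines. A mask step gives each point exactly one neighbor on each line. Their product, in either order, is therefore $J/Q^2$, which further doubly stochastic factors do not change. Mask steps are convolutions and so commute, and the product of the two types is also $J/Q^2$.

(b) The coordinate $u_{1-e}$ is uniform and independent of $u_e$. The coordinate $u_e$ is a sum of $j$ independent variables with law $(1+\chi)/Q$. Now use $\chi*1=0$ and $\chi*\chi=Q\one_{\{0\}}-1$, from \eqref{eq:gauss}.

(c) Let $K(x,x')=\one[u\in\mathcal P]$ and $Y(x,x')=\one[\bar u=0]$. The difference $u$ of the points of $\mathcal P$ with parameters $s,s'$ has $\bar u=2(s-s')$ and $u_0=(s-s')(s+s')$. Hence $KK^\top=K^\top K=J+Q(I-Y/Q)$. The matrix $I-Y/Q$ is a projection that annihilates $J$, and $YK=YK^\top=J$. Taking powers gives both formulas.

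(d) Each non-mask step matches cells. Between matched cells, a main step matches lines, while a filler or link step is uniform. These descriptions are closed under products, and a single uniform factor makes the product uniform on matched cells.
\end{proof}

Only routes made entirely of main steps depend on $H$. No such route of length $3$ is closed, because $B_0$ has no triangles. So $\tr(A^3)$ does not depend on $H$, which is the triangle claim of Theorem~\ref{thm:main}.

From now on, routes have length at most $T$. Every nonzero density in Lemma~\ref{lem:density} is at least $1/2$. For large $N$, therefore, no positive entry of $R$ is clipped:
\begin{equation}\label{eq:noclip}
M_H=L+\log r\ \text{ where }r>0,\qquad M_H=0\ \text{ where }r=0 .
\end{equation}

Call planes $(t,c)$ and $(t',c')$ \emph{siblings} if $c=c'$ and $t,t'$ lie in the same prism. We allow $t=t'$. Routes made only of mask steps join siblings.

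\begin{lemma}\label{lem:sibling}
Every route from $(t,c)$ to $(t^*,c)$ follows one of the walks in Lemma~\ref{lem:gadget}. A route without mask steps between siblings $(t,c)$ and $(t',c)$ has $t'\in\{t,t^*\}$, and its density is $Q\one[\bar u=0]$ or $(Q/q)\one[\bar u\in\F_q]$.
\end{lemma}
\begin{proof}
Trace a route between siblings in $B_0^+$. Replace each filler step by its shortest path in $B_0$, and each gadget edge by the two edges through the center. Consider a maximal stretch of the route that uses no edge of the gadget containing $t$. Its trace starts and ends in that gadget, avoids its center, and has length at most $\ell-2$. By the girth of $B_0^+$, the trace is closed and its edges form a tree. Deleting all such stretches leaves a gadget walk from $t$ to $t'$. If $t'=t^*$, this walk already has length $T$ by Lemma~\ref{lem:gadget}, so nothing was deleted.

If there are no mask steps, the remaining walk uses only links, so $t'\in\{t,t^*\}$. Assign to the edges of $B_0$ their cell bijections, and to the edges at centers the identity. Along a closed walk in a tree these bijections cancel, so the route induces the identity on cells. If all its steps are main, the line bijections cancel for the same reason. Now apply Lemma~\ref{lem:density}(d).
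\end{proof}

\subsection{Blocks Between Siblings}\label{app:fourier}

By Lemmas~\ref{lem:density} and~\ref{lem:sibling}, the block of $M_H$ between siblings $(t,c)$ and $(t',c)$ has the form $m(x'-x)$ and does not depend on $H$. It multiplies the character $\psi_\alpha(x)=\psi(\alpha_0x_0+\alpha_1x_1)$ by $\hat m(\alpha)=\sum_um(u)\psi_\alpha(u)$.

\begin{lemma}\label{lem:fourier}
\begin{enumerate}
\item[(a)] If $\alpha_0$, $\alpha_1$ and $\alpha_0+\alpha_1$ are nonzero, then
\[
\hat m(\alpha)=-\one[t'=t^*]\,\chi(\alpha_0\alpha_1)\,LQ/4+O(\xi).
\]
\item[(b)] If $\alpha=(a,-a)$ and $z\mapsto\psi(az)$ is nontrivial on $\F_q$, then $\hat m(\alpha)=O(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{special curves} are the two coordinate axes, the parabolas $\pm\mathcal P$, and, only when $t'\in\{t,t^*\}$, the $q$ lines with $\bar u\in\F_q$. Any two of them share at most two points. Off these curves, every density depends only on the signs $\chi(u_0)$ and $\chi(u_1)$. There $m$ agrees with a function
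\[
m_0(u)=\beta+\beta_0\chi(u_0)+\beta_1\chi(u_1)+\beta_{01}\chi(u_0u_1),
\]
whose coefficients are $O(L)$. We define $m_0$ on all of $\F^2$ by this formula. If $m_{\pm\pm}$ are the values for the four sign patterns, then $\beta_{01}=(m_{++}-m_{+-}-m_{-+}+m_{--})/4$.

\emph{The coefficient $\beta_{01}$.} A \emph{half route of type $e$} consists of one rung and one or more steps of type $e$. Its density is $1+\chi(u_e)$. Off the special curves, any other route has density either identically $0$ or everywhere in $[1/2,2]$. In the latter case we call it \emph{full}.

If $t'=t^*$, then by Lemmas~\ref{lem:gadget} and~\ref{lem:sibling} half routes of both types occur and no full route does. By \eqref{eq:noclip}, $m_{--}=0$ and the other three values are $L+O(1)$.

Suppose $t'\ne t^*$. If there is a full route, all four values are $L+O(1)$. If there is none, we claim that at most one type of half route occurs, so that $\beta_{01}=0$. Indeed, if both occur, then the prism coordinates of $t$ and $t'$ differ by $(v,1)$ with $v\in\langle g_0\rangle\cap\langle g_1\rangle=\{0,\iota\}$. Since $t'\ne t^*$, we get $v=0$. A half route then needs at least two steps besides its rung, so $T\ge3$. But then a main step, its reverse and the rung form a full route. We have shown that
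\begin{equation}\label{eq:beta}
\beta_{01}=-\one[t'=t^*]\,L/4+O(1).
\end{equation}
In both parts of the lemma $\alpha_0\alpha_1\ne0$, so \eqref{eq:gauss} gives
\begin{equation}\label{eq:m0}
\hat m_0(\alpha)=\beta_{01}\chi(\alpha_0\alpha_1)Q .
\end{equation}

\emph{Axes and parabolas.} All values of $m-m_0$ are $O(L+\log Q)$, so the $O(1)$ intersection points of special curves contribute $O(\xi)$. Away from those points, $m-m_0$ is an affine function of $\chi(u_{1-e})$ on the axis $u_e=0$. It is constant on each parabola, where $\chi(u_0)=\chi(u_1)=1$. By \eqref{eq:gauss} and \eqref{eq:weil}, these four curves contribute $O((L+\log Q)\sqrt Q)=O(\xi)$. With \eqref{eq:beta} and \eqref{eq:m0}, this proves the lemma when $t'\notin\{t,t^*\}$.

\emph{The $q$ lines.} Let $t'\in\{t,t^*\}$. A route of $2$ or $T$ links shows that $r=\Theta(Q)$ whenever $\bar u\in\F_q$, so $m=L+\log Q+O(1)$ there. Up to an error $O(Q)$, these lines contribute
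\[
\sum_{z\in\F_q}\psi(\alpha_0z)\sum_{s\in\F}\big(L+\log Q-m_0(s+z,s)\big)\,\psi((\alpha_0+\alpha_1)s)
\]
to $\hat m(\alpha)-\hat m_0(\alpha)$. In case (a) this is $O(\xi)$, by \eqref{eq:gauss} and \eqref{eq:weil}. In case (b), the constant terms vanish on summing over $z$, and the terms with $\beta_0,\beta_1$ vanish on summing over $s$. What remains is
\[
-\beta_{01}\sum_{z\in\F_q}\psi(az)\,(Q\one[z=0]-1)=-\beta_{01}Q .
\]
This cancels \eqref{eq:m0}, because $\chi(-a^2)=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:spectrum}

Write $M_H=M'+M_H''$, where $M'$ consists of the blocks between siblings. We work over $\mathbb C$, which changes neither eigenvalues nor operator norms.

Consider two planes $(t,c)$ and $(t',c')$ that are not siblings. Every route between them has density $1$ or has no mask steps. Since $B_0$ has girth greater than $2T$, all routes made only of main steps reduce to the same path in $B_0$ after backtracking is cancelled. So they induce the same bijection of lines. By Lemma~\ref{lem:density}, the restriction of $r$ to a pair of cells is
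\[
(aJ_q+b\Pi)\otimes J_Q ,
\]
where $\Pi$ is a permutation matrix, the numbers $a,b\ge0$ do not depend on $H$, and $b=O(Q)$.

If $b>0$, the two cells have some distance $j\le T$ in $B$. Extend the path between them by two non-backtracking steps. Its new end is at distance $j+2$ from the first cell and $2$ from the second. Also, some $c''\in[h]^2$ shares a coordinate with both $c$ and $c'$. Thus a route of two filler steps joins the two cells, and $a=\Omega(Q)$. By \eqref{eq:noclip}, the restriction of $M_H''$ to any pair of cells has the form
\begin{equation}\label{eq:cells}
(a'J_q+b'\Pi)\otimes J_Q ,
\end{equation}
where $a',b'$ do not depend on $H$. Here $b'=\log(1+b/a)=O(1)$ if $b>0$, and $b'=0$ otherwise. Each cell has $b'\ne0$ with only $O(1)$ others.

(a) The space $\mathcal Z$ is spanned by the characters of Lemma~\ref{lem:fourier}(b), each supported on a single plane. So $M'$ preserves it, and by \eqref{eq:cells} so does $M_H''$. For two lifts, the difference of the PPMI matrices has blocks $b'(\Pi-\tilde\Pi)\otimes J_Q$. Its rows lie in $\mathcal Z$, so it vanishes on $\mathcal Z^\perp$.

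(b) Each plane has $O(1)$ siblings, so $M'$ has norm $O(\xi)$ on $\mathcal Z$ by Lemma~\ref{lem:fourier}(b). In \eqref{eq:cells}, the terms with $a'$ annihilate $\mathcal Z$. The terms with $b'$ form a nonnegative matrix with row and column sums $O(Q)$.

(c) Take the characters of Lemma~\ref{lem:fourier}(a), each supported on a single plane. There are $Nh^2(Q-1)(Q-2)\ge(1-3/Q)n$ of them. They sum to zero on every line, so they lie in $\mathcal Z^\perp$ and are annihilated by $M_H''$. For fixed $\alpha$, the characters on one class of siblings span an invariant space of dimension $4\tau^2$. On it, $M_H$ is $\pm LQ/4$ times the permutation matrix of $t\mapsto t^*$, plus a matrix of norm $O(\xi)$. All its eigenvalues there have absolute value at least $LQ/4-O(\xi)$. \qed

\subsection{Stable Inversion of the Window Polynomial}\label{app:stable}

\begin{lemma}\label{lem:stable}
Let $P,\tilde P$ be the walk matrices of $d$-regular simple graphs on the same nodes. Under the hypothesis of Theorem~\ref{thm:upper}(b),
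\[
\norm{P-\tilde P}_F^2\le C''\norm{p(P)-p(\tilde P)}_F^2,
\]
where $C''$ depends only on $T$ and, for even $T$, on $\gamma$.
\end{lemma}
\begin{proof}
Take orthonormal eigenbases $Pv_i=x_iv_i$ and $\tilde P\tilde v_j=y_j\tilde v_j$. Let the measure $\mu$ put mass $(x_i-y_j)^2\langle v_i,\tilde v_j\rangle^2$ at $(x_i,y_j)$. Let $D(x,y)$ be the polynomial $(p(x)-p(y))/(x-y)$. Then
\[
\int1\,d\mu=\norm{P-\tilde P}_F^2,\qquad\int D^2\,d\mu=\norm{p(P)-p(\tilde P)}_F^2 .
\]
If $T$ is odd, then $T(1-x)^2p'(x)=1-(T+1)x^T+Tx^{T+1}\ge1$ on $[-1,0]$, and $p'\ge1/T$ on $[0,1]$. So $D\ge1/(4T)$ on $[-1,1]^2$ and we are done.

Let $T$ be even, and put $\Theta(x,y)=xy-2(1+x+y)$. We first show that $\int\Theta\,d\mu\le0$. Write $X=A-\tilde A=X_+-X_-$, where $X_\pm$ are $0/1$ matrices with disjoint supports, and set
\[
F=\sum_{(X_+)_{ij}=1}\big(d-(\tilde A^2)_{ij}\big)+\sum_{(X_-)_{ij}=1}\big(d-(A^2)_{ij}\big).
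\]
Comparing term by term,
\[
\int(1+x+y)\,d\mu=d^{-3}\langle dX+A^2-\tilde A^2,X\rangle\ge d^{-3}F .
\]
By regularity, $X_+$ and $X_-$ have the same row sums. Let $\Sigma$ be the diagonal matrix of these sums and put $Z_\pm=X_\pm-\Sigma$. Row $i$ of $Z_+\tilde A$ is the sum of the row differences $\tilde A_j-\tilde A_i$ over $j$ with $(X_+)_{ij}=1$. Each difference has $\ell_1$ norm $2(d-(\tilde A^2)_{ij})$. The same reasoning applies to $Z_-A$, so the absolute entries of $Z_+\tilde A$ and $AZ_-$ together sum to at most $2F$. The entries of $XA$ and $\tilde AX$ have absolute value at most $d$. Hence
\[
\int xy\,d\mu=d^{-4}\tr(AX\tilde AX)=d^{-4}\big(\tr(Z_+\tilde A\cdot XA)-\tr(AZ_-\cdot\tilde AX)\big)\le2d^{-3}F,
\]
which proves $\int\Theta\,d\mu\le0$.

Next we show that $\Theta>0$ at every zero of $D$ in $(-1,1]^2$. We have $Tp(x)=(x+x^2)w(x)$ with $w(x)=1+x^2+\dots+x^{T-2}$. Thus $p<0$ on $(-1,0)$, while $p\ge0$ and $p'>0$ on $[0,1]$. A zero of $D$ therefore has $x,y\in(-1,0)$. Moreover,
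\[
TD(x,y)=(1+x+y)w(x)+(y+y^2)\frac{w(x)-w(y)}{x-y},
\]
where the quotient means $w'(x)$ if $x=y$. The second term is nonnegative, since $y+y^2<0$ and $w$ is nonincreasing on $(-1,0)$. So $1+x+y\le0$ at a zero of $D$, and there $\Theta\ge xy>0$.

By compactness there are $c_1,c_2>0$ with $\Theta+c_1D^2\ge c_2$ on $[-1+\gamma,1]^2$. Integrating against $\mu$ proves the lemma with $C''=c_1/c_2$.
\end{proof}

\end{document}
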